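# Proto-derivatives of convex subdifferentials in infinite dimensional Hilbert spaces: a complete description

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which operators arise by differentiating the subdifferential of a proper lower semicontinuous convex function on an infinite dimensional real Hilbert space. The proto-derivatives are exactly the intersections $\partial p\cap\partial q$, where $p$ and $q$ are functions of the same kind that are positively homogeneous of degree two. When the function depends on the perturbation parameter, the nonempty proto-derivatives are exactly the sets on which two convex functions satisfying Fenchel's inequality achieve equality. If the space is also separable, we characterize the graphical derivatives as well. They include every bounded coercive linear operator, symmetric or not. The constructions rest on the fact that, for the norm topology, the second-order epi-limits of a convex function and of its conjugate can be prescribed separately, subject only to Fenchel's inequality. As an application, we describe, in every dimension, the possible sets of directions in which a proximity operator or a metric projection is differentiable.

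**AMS Subject Classifications:** 49J52; 49J53; 47H05; 46N10; 90C31.

**Key words and phrases:** Proto-differentiability; graphical derivative; subdifferential; second-order epi-derivative; graphical convergence; sensitivity analysis; metric projection.

## 1 Introduction

The derivative of the solution of a variational inequality with respect to a parameter is usually found by linearizing the graph of a subdifferential. The tool for this is the proto-derivative, introduced by Rockafellar [17] as the Painlevé–Kuratowski limit of the magnified graphs. In finite dimensions, the proto-derivatives of convex subdifferentials are the subdifferentials of convex functions that are positively homogeneous of degree two [18]. Through Attouch's theorem [4], this structure persists in infinite dimensions for functions that are twice epi-differentiable in the sense of Mosco. We refer to Do [10], to Adly and Bourdin [1] for functions depending on the parameter, and to [7, 15] for second-order differentiability in Hilbert spaces.

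Much less is known without that hypothesis. In their sensitivity theorem, Adly and Rockafellar [2] assume that the proto-derivative is maximal monotone, and they ask for conditions under which graph limits preserve maximality. Convergence for the bounded Hausdorff distances does preserve it [16]. Painlevé–Kuratowski convergence does not: Wachsmuth [20] gave a counterexample, and showed that directional differentiability of the resolvent amounts to existence and maximality of the proto-derivative (see also [21]). García and Lassonde [11, 12] proved that inner limits of maximal monotone operators in reflexive spaces are representable by a convex function. These results give examples and necessary conditions. To our knowledge, they leave open what the derivative of a subdifferential can be.

Throughout, $\mathcal H$ is a real Hilbert space, and operators are identified with their graphs. The problem behind our study is

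$$\mathrm{VI}\qquad \text{find } x(t)\in\mathcal H \text{ such that } \xi(t)\in A(t,x(t))+\partial f(t,\cdot)(x(t)),$$

where $t\in[0,\delta)$ and, as in [2],

(i) $A(t,\cdot)$ is single-valued, Lipschitz continuous and strongly monotone, uniformly in $t$;

(ii) $f(t,\cdot)$ is proper, lower semicontinuous and convex;

(iii) $\xi$ is right-differentiable at $0$.

Our objective is to list all the operators that can replace $\partial f$ in the linearization of VI. For $\mathcal H$ of infinite dimension, the answers are as follows.

- If $f$ does not depend on $t$, the proto-derivatives are the intersections of **two** subdifferentials of convex functions that are positively homogeneous of degree two (Theorem 3.2).
- If $f$ depends on $t$, the nonempty proto-derivatives are the nonempty sets $\{(x,v): g(x)+h(v)=\langle x,v\rangle\}$, where $g,h$ are proper, lower semicontinuous and convex, and $g(x)+h(v)\ge\langle x,v\rangle$ everywhere (Theorem 3.3).
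- If $\mathcal H$ is separable and $f$ does not depend on $t$, the graphical derivatives are the closed cones on which $\langle x,v\rangle\ge0$ and which satisfy one further closure condition (Theorem 3.4). They need not be monotone, and the linear ones need not be symmetric.

The necessary conditions come from Fenchel's inequality, in the spirit of [11, 12]. The main work lies in the converses. For $f$ independent of $t$, a single convex function has to behave as prescribed at all small scales simultaneously (Theorem 3.1). The description also yields an exact criterion for a known part of the derivative to force the hypothesis of [2] (Proposition 3.1).

As an application, we show that any closed cone is the set of directions in which some proximity operator is differentiable at a given point. For metric projections at an exterior point, the only further restriction is invariance along the normal line (Theorem 4.1). This describes the full range of the nondifferentiability found by Kruskal [14] and Shapiro [19].

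Section 2 collects the notation and two lemmas on limits of convex functions. Section 3 contains the main results, Section 4 the application, and Section 5 some final comments.

## 2 Background on convex analysis and variational convergence

We refer to [6] for standard convex analysis. A *cone* is a set, not necessarily convex, that contains the origin and is stable under multiplication by positive scalars. All limits are taken in the norm topology unless stated otherwise.

Let $\Gamma_0$ be the set of proper lower semicontinuous convex functions on $\mathcal H$, and put

$$\Gamma_*=\{\phi\in\Gamma_0:\ \phi\ge0,\ \phi(0)=0\},\qquad \phi_\tau(x)=\tau^{-2}\phi(\tau x)\quad(\tau>0).$$

The class $\Gamma_*$ is stable under conjugation, and $(\phi_\tau)^*=(\phi^*)_\tau$. We write $\mathcal Q$ for the set of $p\in\Gamma_0$ that are positively homogeneous of degree two, that is, $p_\tau=p$ for all $\tau>0$. Then $\mathcal Q\subset\Gamma_*$. The subgradient inequality along the ray through $x$ gives Euler's identity

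$$p(x)=p^*(v)=\tfrac12\langle x,v\rangle\qquad\text{for } p\in\mathcal Q,\ (x,v)\in\partial p. \tag{2.1}$$

**Definition 2.1 (Derivatives of an operator).** *Let $z\in B\subset\mathcal H\times\mathcal H$. The inner and outer limits of $(B-z)/\tau$ as $\tau\downarrow0$ are the adjacent and contingent cones to $B$ at $z$. The contingent cone, viewed as an operator, is the graphical derivative. If the two cones agree, $B$ is proto-differentiable at $z$ and the common cone is its proto-derivative. For a family $B(t,\cdot)$ and $z\in B(0,\cdot)$, the proto-derivative is the limit of $(B(\tau,\cdot)-z)/\tau$, when it exists* [2].

To study $\partial f$ at $(\bar x,\bar v)$, we may replace $f$ by $f(\bar x+\cdot)-f(\bar x)-\langle\bar v,\cdot\rangle$. We therefore take $f\in\Gamma_*$ and $z=(0,0)$. The two cones are then the closed cones

$$\widetilde T_f=\liminf_{\tau\downarrow0}\partial f_\tau,\qquad T_f=\limsup_{\tau\downarrow0}\partial f_\tau .$$

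**Definition 2.2 (Contact set).** *A Fenchel pair is a pair $g,h\in\Gamma_0$ such that $g(x)+h(v)\ge\langle x,v\rangle$ for all $x,v$. Its contact set is*

$$C(g,h)=\{(x,v):\ g(x)+h(v)=\langle x,v\rangle\}.$$

For such a pair, $h^*\le g$ and $g^*\le h$, so $C(g,h)\subset\partial g\cap\partial h^*$. By (2.1),

$$C(g,h)=\partial g\cap\partial h^*\qquad\text{if } g,h\in\mathcal Q. \tag{2.2}$$

We shall use the following refinement of Fenchel's inequality [8]. If $\phi\in\Gamma_0$ and $u=\operatorname{prox}_\phi(x+v)$, then $(u,x+v-u)\in\partial\phi$ and

$$\phi(x)+\phi^*(v)-\langle x,v\rangle\ge\|x-u\|^2 . \tag{2.3}$$

Indeed, add the inequalities $\phi(x)\ge\phi(u)+\langle x+v-u,x-u\rangle$ and $\phi^*(v)\ge\langle u,v\rangle-\phi(u)$.

For $\phi\in\Gamma_*$, the Moreau envelope is $e_\lambda\phi(x)=\min_u\{\phi(u)+\|x-u\|^2/2\lambda\}$. The minimizer satisfies $\|u\|\le\|x\|$ and $\|x-u\|\le\|x\|$. Hence

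$$|e_\lambda\phi(x)-e_\mu\phi(x)|\le\tfrac12|\lambda^{-1}-\mu^{-1}|\,\|x\|^2 . \tag{2.4}$$

For $s\ge1$ we set

$$R_s\phi=e_{1/s}\phi+\tfrac1{2s}\|\cdot\|^2 .$$

The gradient of $R_s\phi$ is $(s+1)$-Lipschitz and $(1/s)$-strongly monotone. Both $e_\lambda$ and $R_s$ commute with the scaling $\phi\mapsto\phi_\tau$ and with composition by surjective linear isometries.

The upper epi-limit of a sequence $(\phi_n)$ in $\Gamma_*$ is

$$\operatorname{ls}\phi_n(x)=\min\{\limsup_n\phi_n(x_n):\ x_n\to x\}=\sup_{\lambda>0}\ \limsup_n e_\lambda\phi_n(x). \tag{2.5}$$

The lower epi-limit $\operatorname{li}\phi_n$ is given by the same two formulas with $\liminf$ (see [9, Chapters 8 and 9]). The second formula shows that $\operatorname{ls}\phi_n\in\Gamma_*$.

**Lemma 2.1.** *Let $(\phi_n)$ be a sequence in $\Gamma_*$. Then $(\operatorname{ls}\phi_n,\operatorname{ls}\phi_n^*)$ is a Fenchel pair, and its contact set is contained in $\liminf\partial\phi_n$. Conversely, each point of $\limsup\partial\phi_n$ belongs to the contact set formed in this way from some subsequence.*

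**Proof.** For the first assertion, apply (2.3) to sequences attaining the minima in (2.5). For the second, let $(x_n,v_n)\in\partial\phi_n$ converge to $(x,v)$ along a subsequence. The nonnegative numbers $\phi_n(x_n)$ and $\phi_n^*(v_n)$ have sum $\langle x_n,v_n\rangle$. Along a further subsequence both converge, and their limits add up to $\langle x,v\rangle$. ■

For $f\in\Gamma_*$ and a positive sequence $\boldsymbol\tau=(\tau_n)$ tending to $0$, put $C_f(\boldsymbol\tau)=C(\operatorname{ls}f_{\tau_n},\operatorname{ls}f^*_{\tau_n})$. Lemma 2.1 gives

$$\begin{aligned}(x,v)\in T_f&\iff (x,v)\in C_f(\boldsymbol\tau)\text{ for some }\boldsymbol\tau,\\ (x,v)\in\widetilde T_f&\iff\text{every }\boldsymbol\tau\text{ has a subsequence }\boldsymbol\tau'\text{ with }(x,v)\in C_f(\boldsymbol\tau').\end{aligned} \tag{2.6}$$

**Lemma 2.2.** *Let $\phi_n,\psi_n\in\Gamma_*$. Assume that either $\phi_n-\psi_n\to0$ uniformly on bounded sets, or $\phi_n=R_{s_n}\psi_n$ with $s_n\to\infty$. Then $(\phi_n)$ and $(\psi_n)$ have the same lower and upper epi-limits, and so do $(\phi_n^*)$ and $(\psi_n^*)$.*

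**Proof.** We claim that $e_\lambda\phi_n-e_\lambda\psi_n\to0$ pointwise for each $\lambda>0$. In the first case, this holds because the minimizers at $x$ lie in the ball of radius $\|x\|$. In the second, it follows from (2.4) and

$$e_{\lambda+1/s}\psi\le e_\lambda R_s\psi\le e_{\lambda+1/s}\psi+\tfrac1{2s}\|\cdot\|^2 .$$

Moreau's identity $e_\lambda\phi^*(v)=\|v\|^2/2\lambda-e_{1/\lambda}\phi(v/\lambda)$ transfers the claim to the conjugates. Now use (2.5) and its lower counterpart. ■

## 3 Description of the derivatives of subdifferential operators

We first realize a Fenchel pair by one convex function with an additional variable, and then move that variable weakly to zero. The second device is familiar from dilations of linear operators [13].

**Lemma 3.1.** *Let $\dim\mathcal H=\infty$, and let $g,h\in\Gamma_*$ be a Fenchel pair. There exist $\Phi\in\Gamma_*(\mathcal H\times\mathcal H)$ and a norm-continuous path of surjective linear isometries $W_s:\mathcal H\to\mathcal H\times\mathcal H$, $s\ge1$, with the following property. If $\tau_n>0$, $s_n\to\infty$ and $\phi_n=\Phi_{\tau_n}\circ W_{s_n}$, then $(\phi_n)$ has the same lower and upper epi-limits as $(g_{\tau_n})$, and $(\phi_n^*)$ has the same ones as $(h_{\tau_n})$.*

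**Proof.** Set $\Phi(x,z)=\max\{h^*(x),\,g(x+z)\}$. Since $0\le h^*\le g$ and $g(0)=0$, we have $\Phi(x,0)=g(x)$ and $\min_z\Phi(x,z)=\Phi(x,-x)=h^*(x)$. Consequently

$$\Phi(x,z)\ge g(x+z),\qquad \Phi^*(v,w)\ge h(v-w), \tag{3.1}$$

with equality when $z=0$ and $w=0$, respectively. The same relations hold for $\Phi_\tau,g_\tau,h_\tau$.

Write $\mathcal H$ as an orthogonal sum of countably many copies of a Hilbert space $E$ isometric to $\mathcal H$, so that $x=(x_1,x_2,\dots)$ with $x_j\in E$. Identify the second factor of $\mathcal H\times\mathcal H$ with $E$. For $s\in[n,n+1]$, put $\theta=\pi(s-n)/2$ and

$$W_sx=\Big((x_1,\dots,x_{n-1},\ x_n\sin\theta+x_{n+1}\cos\theta,\ x_{n+2},\dots),\ (-1)^n(x_n\cos\theta-x_{n+1}\sin\theta)\Big).$$

The two definitions at an integer agree, so this is a norm-continuous path of surjective isometries. Moreover $\|W_sx-(x,0)\|^2\le4\sum_{j\ge n}\|x_j\|^2$. Thus $W_sx\to(x,0)$ as $s\to\infty$.

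Let $y_n\to y$. Then $W_{s_n}y_n=(a_n,b_n)\to(y,0)$, and

$$\phi_n(y_n)\ge g_{\tau_n}(a_n+b_n),\qquad a_n+b_n\to y.$$

On the other hand, $y_n'=W_{s_n}^{-1}(y_n,0)$ tends to $y$, and $\phi_n(y_n')=g_{\tau_n}(y_n)$. This proves the assertion for $(\phi_n)$. Since $\phi_n^*=\Phi^*_{\tau_n}\circ W_{s_n}$, the second relation in (3.1) gives the assertion for $(\phi_n^*)$ in the same way. ■

The next lemma, valid in every dimension, makes a single convex function follow a given path as the scale decreases. Put $|||\psi|||=\sup_{x\ne0}|\psi(x)|/\|x\|^2$.

**Lemma 3.2.** *Let $(\psi_s)_{s\ge1}$ be a $|||\cdot|||$-continuous path of differentiable functions in $\Gamma_*$, such that $\nabla\psi_s$ is $(s+1)$-Lipschitz and $(1/s)$-strongly monotone. There exist $f\in\Gamma_*$ of class $C^1$ and a nonincreasing map $s(\cdot):(0,1]\to[1,\infty)$, whose range contains all positive integers, such that*

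$$f_\tau-(\psi_{s(\tau)})_\tau\to0\quad\text{uniformly on bounded sets as }\tau\downarrow0 .$$

**Proof.** Choose $1=s_1<s_2<\cdots\to\infty$, including all positive integers, so that the functions $Q_k=\psi_{s_k}$ satisfy $\eta_k:=|||Q_{k+1}-Q_k|||\to0$. With $\beta_k=s_k+1$, we have

$$0\le Q_k(x)\le\tfrac12\beta_k\|x\|^2,\qquad\|\nabla Q_k(x)\|\le\beta_k\|x\|.$$

Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $c\ge1$ bound $|\chi'|+|\chi''|$, and define

$$L_k=5c\beta_{k+2}^2,\qquad r_1=1,\qquad r_{k+1}=r_ke^{-L_k},\qquad\chi_k(x)=\chi\big(L_k^{-1}\log(r_k/\|x\|)\big).$$

Then $\|\nabla\chi_k(x)\|\le c/(L_k\|x\|)$ and $\|\nabla^2\chi_k(x)\|\le c/(L_k\|x\|^2)$. Set $f(0)=0$, $f=Q_1$ outside the unit ball, and

$$f=(1-\chi_k)Q_k+\chi_kQ_{k+1}\qquad\text{on the shell } r_{k+1}\le\|x\|\le r_k .$$

Away from the origin, $f$ has a locally Lipschitz gradient. On the $k$th shell, $k\ge2$, this gradient has norm at most $2\beta_{k+1}r_k\le2\beta_{k+1}e^{-L_{k-1}}$, which tends to $0$. Also $f(x)=o(\|x\|)$. So $f$ is $C^1$ on $\mathcal H$.

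Restrict $f$ to a line parametrized by arc length, and put $d=Q_{k+1}-Q_k$. Almost everywhere in the $k$th shell,

$$f''=(1-\chi_k)Q_k''+\chi_kQ_{k+1}''+2\chi_k'd'+\chi_k''d\ \ge\ \frac1{\beta_{k+1}}-\frac{5c\beta_{k+1}}{L_k}\ \ge\ 0 .$$

Hence $f$ is convex, and $f\in\Gamma_*$.

Put $s(\tau)=s_k$ for $r_{k+1}<\tau\le r_k$. Fix $\rho>0$, let $\|x\|\le\rho$, and take $k$ so large that $\rho r_k\le r_{k-1}$. If $\|\tau x\|\ge r_{k+2}$, then $f(\tau x)$ is a convex combination of $Q_{k-1}(\tau x),\dots,Q_{k+2}(\tau x)$. Therefore

$$|f_\tau(x)-(Q_k)_\tau(x)|\le(\eta_{k-1}+\eta_k+\eta_{k+1})\rho^2 .$$

If $\|\tau x\|<r_{k+2}$, convexity shows that $f(\tau x)$ and $Q_k(\tau x)$ both lie in $[0,\beta_{k+2}r_{k+2}^2/2]$. The same difference is then at most $\beta_{k+2}e^{-2L_{k+1}}$. Both bounds tend to $0$. ■

We can now show that Fenchel's inequality is the only link between the second-order epi-limits of a convex function and those of its conjugate.

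**Theorem 3.1.** *Let $\dim\mathcal H=\infty$, and let $g,h\in\Gamma_*$ be a Fenchel pair. There is $f\in\Gamma_*$ of class $C^1$ such that, for every positive sequence $\tau_n\to0$,*

$$\operatorname{ls}f_{\tau_n}=\operatorname{ls}g_{\tau_n},\qquad\operatorname{ls}f^*_{\tau_n}=\operatorname{ls}h_{\tau_n},$$

*and the same equalities hold for the lower epi-limits.*

**Proof.** Take $\Phi$ and $W_s$ from Lemma 3.1, and set $\psi_s=(R_s\Phi)\circ W_s$. This path is $|||\cdot|||$-continuous, by (2.4), the bound $\|\nabla R_s\Phi(u)\|\le(s+1)\|u\|$ and the norm-continuity of $W_s$. Let $f$ and $s(\cdot)$ be given by Lemma 3.2. Since

$$(\psi_s)_\tau=R_s(\Phi_\tau\circ W_s),$$

the two cases of Lemma 2.2 show that $f_{\tau_n}$ has the same epi-limits as $\Phi_{\tau_n}\circ W_{s(\tau_n)}$, and likewise for the conjugates. Lemma 3.1 completes the proof. ■

**Theorem 3.2.** *For $M\subset\mathcal H\times\mathcal H$, the following assertions are equivalent:*

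(a) *$M=\widetilde T_f$ for some $f\in\Gamma_*$;*

(b) *$M=\partial p\cap\partial q$ for some $p,q\in\mathcal Q$.*

*If $\dim\mathcal H=\infty$, they are also equivalent to*

(c) *$M$ is the proto-derivative of $\partial f$ at $(0,0)$ for some $f\in\Gamma_*$.*

*In* (a) *and* (c), *$f$ can be chosen of class $C^1$.*

**Proof.** (a) ⇒ (b). Put

$$g=\sup_{\lambda>0}\limsup_{\tau\downarrow0}e_\lambda f_\tau,\qquad h=\sup_{\lambda>0}\limsup_{\tau\downarrow0}e_\lambda f^*_\tau .$$

These functions belong to $\Gamma_*$ and are invariant under scaling, so $g,h\in\mathcal Q$. They majorize the upper epi-limits along every sequence. By Lemma 2.1 and (2.6), they form a Fenchel pair and $C(g,h)\subset\widetilde T_f$.

Conversely, let $(x,v)\in\widetilde T_f$, $z=x+v$ and $u_\tau=\operatorname{prox}_{f_\tau}(z)$. Since proximity operators are nonexpansive, $u_\tau\to x$. As $\nabla e_1f(\sigma z)=\sigma(z-u_\sigma)$, we get

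$$e_1f_\tau(z)=\tau^{-2}\int_0^\tau\sigma\langle z-u_\sigma,z\rangle\,d\sigma\longrightarrow\tfrac12\langle v,z\rangle .$$

It follows that

$$f_\tau(u_\tau)=e_1f_\tau(z)-\tfrac12\|z-u_\tau\|^2\longrightarrow\tfrac12\langle x,v\rangle .$$

By Fenchel's equality, $f_\tau^*(z-u_\tau)$ has the same limit. Thus $g(x)+h(v)\le\langle x,v\rangle$. Hence $\widetilde T_f=C(g,h)$, and (2.2) gives (b).

(b) ⇒ (a). Apply Lemma 3.2 to

$$\psi_s=\cos^2(\pi s/2)\,R_sp+\sin^2(\pi s/2)\,R_sq\ \in\mathcal Q .$$

Choose $\tau_n$ with $s(\tau_n)=2n$. Along every subsequence, Lemma 2.2 gives $\operatorname{ls}f_{\tau_n}=p$ and $\operatorname{ls}f^*_{\tau_n}=p^*$. By (2.6), $\widetilde T_f\subset\partial p$. The odd integers give $\widetilde T_f\subset\partial q$.

Now let $(x,v)\in\partial p\cap\partial q$. We have $R_sp\le p+\|\cdot\|^2/2s$ and $(R_sp)^*\le p^*+\|\cdot\|^2/2s$, and likewise for $q$. The conjugate of a convex combination is at most the same combination of the conjugates. So (2.1) yields

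$$\psi_s(x)\le\tfrac12\langle x,v\rangle+\tfrac1{2s}\|x\|^2,\qquad\psi_s^*(v)\le\tfrac12\langle x,v\rangle+\tfrac1{2s}\|v\|^2 .$$

By Lemma 2.2, $(x,v)\in C_f(\boldsymbol\tau)$ for every $\boldsymbol\tau$. Hence $(x,v)\in\widetilde T_f$.

(b) ⇒ (c). The functions $g=(p+q)/2$ and $h=(p^*+q^*)/2$ form a Fenchel pair in $\mathcal Q$ with contact set $M$. The function $f$ of Theorem 3.1 satisfies $C_f(\boldsymbol\tau)=M$ for every $\boldsymbol\tau$. By (2.6), $\widetilde T_f=T_f=M$.

The implication (c) ⇒ (a) is immediate. ■

**Remark 3.1.** The operator $\partial p\cap\partial q$ is maximal monotone only when $p=q$. Suppose $\dim\mathcal H=\infty$ and $p\ne q$. For the function just constructed, $f_\tau$ and $f_\tau^*$ both epi-converge in the norm topology, and $\partial f$ is proto-differentiable. Yet $f_\tau$ does not converge in the sense of Mosco, since Attouch's theorem would then make the proto-derivative maximal. So the maximality assumption in [2, Theorem 3.1] is not automatic, even for gradients of $C^1$ convex functions.

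Condition (b) can be tested on $M$ itself. For a cone $M\subset\mathcal H\times\mathcal H$, put

$$p_M(x)=\sup_{(a,b)\in M}\big\{\langle b,x\rangle-\tfrac12\langle a,b\rangle\big\},\qquad q_M=(p_{M^{-1}})^* .$$

These are extremal convex antiderivatives in the sense of [5]. For a nonnegative symmetric linear operator, they correspond to the Krein–von Neumann and Friedrichs extensions [3].

**Proposition 3.1.** *Let $M$ be a cone contained in $\partial p$ for at least one $p\in\mathcal Q$. Then $\widehat M=\partial p_M\cap\partial q_M$ is the smallest set of the form* (b) *containing $M$. Moreover, $p_M=q_M$ if and only if, for every $f\in\Gamma_*$ with $M\subset\widetilde T_f$, the operator $\partial f$ has a maximal monotone proto-derivative at $(0,0)$.*

**Proof.** Let $p\in\mathcal Q$ be any function with $M\subset\partial p$. By (2.1), $p_M\le p$ and $p_{M^{-1}}\le p^*$. Hence $q_M\ge p$ and $p_M^*\ge p^*$. Thus $(q_M,p_M^*)$ is a Fenchel pair in $\mathcal Q$ whose contact set lies in $\partial p$. This contact set is $\widehat M$ by (2.2). It contains $M$, because $q_M(a)$ and $p_M^*(b)$ are at most $\frac12\langle a,b\rangle$ for $(a,b)\in M$. This proves the first assertion.

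If $p_M=q_M$ and $M\subset\widetilde T_f$, then $\partial p_M\subset\widetilde T_f$ by Theorem 3.2. Each point of $T_f$ is monotonically related to each point of $\widetilde T_f$, so maximality gives $T_f=\widetilde T_f=\partial p_M$. If $p_M\ne q_M$, then $\widehat M$ is not maximal, and it equals $\widetilde T_f$ for some $f$. ■

**Example 3.1.** Cyclic monotonicity and the representability condition of [11] together do not imply (b). Let $e_1,e_2$ be orthonormal, and let $M$ be the union of the rays through $z_1=(e_1,e_1)$ and $z_2=(e_1+e_2,e_2)$. Then $M\subset\partial p$ for

$$p(x)=\tfrac12\max\{0,\langle x,e_1\rangle,\langle x,e_2\rangle\}^2 .$$

Consider the function equal to $(r+s)^2$ at $rz_1+sz_2$ for $r,s\ge0$, and to $+\infty$ elsewhere. It is convex and lower semicontinuous, and on its domain it exceeds the duality product by $rs$. So it represents $M$.

However, if $q\in\mathcal Q$ and $M\subset\partial q$, then (2.1) gives $q(e_1+e_2)+q^*(e_1)=1=\langle e_1+e_2,e_1\rangle$. Hence $(e_1+e_2,e_1)\in\widehat M\setminus M$.

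We turn to functions depending on the parameter. As in [2], no continuity in $t$ is imposed.

**Theorem 3.3.** *Let $\dim\mathcal H=\infty$. A nonempty set $M\subset\mathcal H\times\mathcal H$ is a proto-derivative of a family $\partial f(t,\cdot)$ with $f(t,\cdot)\in\Gamma_0$ if and only if it is the contact set of a Fenchel pair.*

**Proof.** The difference quotients of $\partial f(t,\cdot)$ are the subdifferentials of functions $\phi^{(\tau)}\in\Gamma_0$. Every family $(\phi^{(\tau)})$ occurs in this way, by taking $f(t,x)=t^2\phi^{(t)}(x/t)$ and $f(0,\cdot)=0$. We therefore have to characterize the nonempty limits of $\partial\phi^{(\tau)}$.

Both these limits and the contact sets are stable under translations of $\mathcal H\times\mathcal H$, so we assume $(0,0)\in M$.

Suppose $M=C(g,h)$. After adding opposite constants, $g(0)=h(0)=0$, and then $g,h\in\Gamma_*$. Take $\phi^{(\tau)}=\Phi\circ W_{1/\tau}$ for $\tau\le1$. Lemma 3.1, with all $\tau_n$ equal to $1$, and Lemma 2.1 show that $\partial\phi^{(\tau)}\to M$.

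Conversely, suppose $\partial\phi^{(\tau)}\to M$. Choose $(a_n,b_n)\in\partial\phi^{(1/n)}$ tending to $(0,0)$, and set

$$\phi_n=\phi^{(1/n)}(a_n+\cdot)-\phi^{(1/n)}(a_n)-\langle b_n,\cdot\rangle .$$

Then $\phi_n\in\Gamma_*$ and $\partial\phi_n\to M$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and define two functions in $\Gamma_*$ by

$$g=\sup_{\lambda>0}\lim_{\mathcal U}e_\lambda\phi_n,\qquad h=\sup_{\lambda>0}\lim_{\mathcal U}e_\lambda\phi_n^* .$$

If $(x_n,v_n)\in\partial\phi_n$ tends to $(x,v)$, then

$$g(x)+h(v)\le\lim_n\big(\phi_n(x_n)+\phi_n^*(v_n)\big)=\langle x,v\rangle .$$

Next, let $(x,v)$ be any point with $\gamma=g(x)+h(v)<\infty$. There are $n_1<n_2<\cdots$ such that

$$e_{1/j}\phi_{n_j}(x)+e_{1/j}\phi^*_{n_j}(v)\le\gamma+1/j .$$

The corresponding minimizers satisfy $x_j\to x$, $v_j\to v$ and $\phi_{n_j}(x_j)+\phi^*_{n_j}(v_j)\le\gamma+1/j$. By (2.3), $\gamma\ge\langle x,v\rangle$, and equality implies $(x,v)\in M$. Thus $(g,h)$ is a Fenchel pair and $M=C(g,h)$. ■

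Theorem 3.1 does not require $g$ and $h$ to be homogeneous. This freedom lets us describe the contingent cones too.

**Theorem 3.4.** *Let $\mathcal H$ be separable and infinite dimensional. A set $T\subset\mathcal H\times\mathcal H$ equals $T_f$ for some $f\in\Gamma_*$ if and only if it is a closed cone such that*

(G1) *$\langle x,v\rangle\ge0$ for all $(x,v)\in T$;*

(G2) *if $(x_n,v_n)\in T$, $\langle x_n,v_n\rangle\to0$, $\lambda_n,\mu_n\in[0,1]$ and $(\lambda_nx_n,\mu_nv_n)\to(x,v)$, then $(x,v)\in T$.*

*In that case $f$ can be chosen of class $C^1$ and with $\widetilde T_f=\{(0,0)\}$.*

**Proof.** *Necessity.* Monotonicity of $\partial f$ gives (G1). In the situation of (G2), $\langle x,v\rangle=0$. Choose $\tau_n\le1/n$ and $(x_n',v_n')\in\partial f_{\tau_n}$ within $1/n$ of $(x_n,v_n)$, with $\langle x_n',v_n'\rangle\to0$. Functions in $\Gamma_*$ are nondecreasing along rays from the origin, so

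$$f_{\tau_n}(\lambda_nx_n')+f^*_{\tau_n}(\mu_nv_n')\le\langle x_n',v_n'\rangle\to0 .$$

By (2.3), $(x,v)\in T_f$.

*Construction.* Choose unit vectors $(a_k,b_k)\in T$ having every unit vector of $T$ as a cluster point. If $T=\{(0,0)\}$, take $a_k=b_k=0$ instead. Put

$$c_k=\tfrac12\langle a_k,b_k\rangle+1/k,\qquad\delta_k=(k!)^{-3}.$$

Let $g$ be the largest function in $\Gamma_*$ with $g(\delta_ka_k)\le\delta_k^2c_k$ for all $k$. Its epigraph is the closed convex hull of the upward vertical rays issuing from $(0,0)$ and from the points $(\delta_ka_k,\delta_k^2c_k)$. Define $h$ in the same way with $b_k$.

For all $j,k$,

$$\langle\delta_ja_j,\delta_kb_k\rangle\le\delta_j^2c_j+\delta_k^2c_k .$$

For $j=k$ this is clear. For $j<k$ it follows from $\delta_k\le\delta_j/j\le\delta_jc_j$, and the case $k<j$ is symmetric. Taking closed convex hulls in each variable shows that $(g,h)$ is a Fenchel pair. Let $f$ be given by Theorem 3.1.

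Since $g_{\delta_k}(a_k)+h_{\delta_k}(b_k)\le\langle a_k,b_k\rangle+2/k$, (2.6) shows that every unit vector of $T$ lies in $T_f$. Hence $T\subset T_f$.

*The reverse inclusion.* Let $(x,v)\in C_f(\boldsymbol\tau)$, and put $\rho_{nj}=\delta_j/\tau_n$. By the description of the epigraphs, there are finitely supported weights $\lambda_{nj},\mu_{nj}\ge0$, with $\sum_j\lambda_{nj}\le1$ and $\sum_j\mu_{nj}\le1$, such that

$$\sum_j\lambda_{nj}\rho_{nj}a_j\to x,\qquad\sum_j\mu_{nj}\rho_{nj}b_j\to v,\qquad\limsup_n\sum_j(\lambda_{nj}+\mu_{nj})\rho_{nj}^2c_j\le\langle x,v\rangle . \tag{3.2}$$

For large $n$, define $k=k(n)$ by $k\delta_{k+1}\le\tau_n<(k-1)\delta_k$. Then $k\to\infty$, and

$$\rho_{nj}\le\frac1k\quad(j>k),\qquad\qquad\rho_{nj}c_j\ge\frac{\delta_{k-1}}{(k-1)^2\delta_k}\ge k\quad(j<k).$$

The last sum in (3.2) is bounded. Therefore the terms with $j\ne k$ contribute $O(1/k)$ to the first two sums.

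Write $\lambda_n=\lambda_{nk}$, $\mu_n=\mu_{nk}$, $(x_n,v_n)=\rho_{nk}(a_k,b_k)\in T$ and $\pi_n=\langle x_n,v_n\rangle\ge0$. We obtain

$$(\lambda_nx_n,\mu_nv_n)\to(x,v),\qquad\limsup_n\tfrac12(\lambda_n+\mu_n)\pi_n\le\langle x,v\rangle=\lim_n\lambda_n\mu_n\pi_n .$$

Since $\lambda+\mu-2\lambda\mu\ge|\lambda-\mu|$ on $[0,1]^2$, it follows that $|\lambda_n-\mu_n|\pi_n\to0$.

Suppose $(x,v)\ne(0,0)$. By symmetry, and after passing to a subsequence, we may assume that $\lambda_n\ge\mu_n$, $\lambda_n>0$ and $\nu_n=\mu_n/\lambda_n\to\nu$. The points $(x_n',v_n')=\lambda_n(x_n,v_n)$ of $T$ satisfy

$$(x_n',\nu_nv_n')\to(x,v),\qquad(1-\nu_n)\langle x_n',v_n'\rangle\to0 .$$

If $\nu=1$, then $(x,v)\in T$ because $T$ is closed. If $\nu<1$, then $(x,v)\in T$ by (G2). Thus $T_f=T$.

*The adjacent cone.* Take $\boldsymbol\tau$ to be any subsequence of $(k\delta_{k+1})$. Then also $\rho_{nk}c_k\ge(k+1)^3/k^2\ge k$, so the terms with $j=k$ in the first two sums of (3.2) tend to $0$ as well. Hence $C_f(\boldsymbol\tau)=\{(0,0)\}$, and (2.6) gives $\widetilde T_f=\{(0,0)\}$. ■

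**Remark 3.2.** Conditions (G1) and (G2) hold for every closed cone on which $\langle x,v\rangle\ge\varepsilon(\|x\|^2+\|v\|^2)$ for some $\varepsilon>0$, whether or not the cone is monotone. In particular, on $\ell^2$, *every bounded coercive linear operator, symmetric or not, is the graphical derivative of the gradient of a $C^1$ convex function.*

This cannot happen in finite dimensions. There, the quotients $\partial f_\tau$ have graph-convergent subsequences with maximal monotone limits. A monotone graphical derivative must equal each of these limits. It is therefore a proto-derivative, and hence a subdifferential.

## 4 Application to variational inequalities and metric projections

Consider VI with $f$ independent of $t$. Put $\bar x=x(0)$ and $\bar v=\xi(0)-A(0,\bar x)$. Assume that $A$ is semi-differentiable at $\bar x$, that is, the limit

$$D_sA(w)=\lim_{\tau\downarrow0,\ w'\to w}\frac{A(\tau,\bar x+\tau w')-A(0,\bar x)}{\tau}$$

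exists for every $w$. The following lemma is what the proof of [2, Theorem 3.1] gives without maximality.

**Lemma 4.1.** *A vector $w$ is a cluster point (respectively, the limit) of $(x(t)-\bar x)/t$ as $t\downarrow0$ if and only if $(w,\xi'(0)-D_sA(w))$ belongs to the contingent (respectively, adjacent) cone to $\partial f$ at $(\bar x,\bar v)$.*

**Proof.** Fix $t_n\downarrow0$. If the quotients converge to $w$ along $(t_n)$, then the points

$$\big(x(t_n),\ \xi(t_n)-A(t_n,x(t_n))\big)\in\partial f$$

produce the required tangent vector. Conversely, suppose that $(\bar x+t_nw_n,\bar v+t_nv_n)\in\partial f$, with $w_n\to w$ and $v_n\to\xi'(0)-D_sA(w)$. Then $\bar x+t_nw_n$ solves VI at $t_n$ with right-hand side $\xi(t_n)+o(t_n)$. Strong monotonicity gives $x(t_n)=\bar x+t_nw_n+o(t_n)$. ■

To treat normal cones, fix a unit vector $e$ and put $E=e^\perp$. For $M\subset E\times E$, set

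$$M^e=\{(x,v+re):\ (x,v)\in M,\ r\in\mathbb R\}.$$

**Lemma 4.2.** (i) *If $C$ is closed and convex and $e\in N_C(\bar x)$, then the adjacent and contingent cones to $N_C$ at $(\bar x,e)$ are both of the form $M^e$.*

(ii) *Let $f\in\Gamma_*(E)$ be $C^1$, and let $C=\{x-re:\ x\in E,\ r\ge f(x)\}$. Then these two cones at $(0,e)$ are $(\widetilde T_f)^e$ and $(T_f)^e$.*

**Proof.** (i) If $e+\tau v\in N_C(\bar x+\tau x)$, then $\langle e,x\rangle\le0\le\langle e+\tau v,x\rangle$. So the first component of each tangent vector lies in $E$. Multiplying the normal $e+\tau v$ by $1+\tau r$ shows that $re$ may be added to the second component.

(ii) Near $(0,e)$, the points of $N_C$ are $(x-f(x)e,\ \mu(e+\nabla f(x)))$, with $x\in E$ and $\mu>0$. After subtraction of $(0,e)$ and division by $\tau$, they take the form

$$\big(x-\tau f_\tau(x)e,\ \ re+(1+\tau r)\nabla f_\tau(x)\big).$$

Since $0\le f_\tau(x)\le\langle\nabla f_\tau(x),x\rangle$, such points converge as $\tau\downarrow0$ exactly when $x$, $r$ and $\nabla f_\tau(x)$ converge. In that case $\tau f_\tau(x)\to0$, and the result follows. ■

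**Theorem 4.1.** *Let $K\subset\mathcal H$, and let $e$ be a unit vector.*

(i) *$K$ is the set of directions in which $\operatorname{prox}_f$ is directionally differentiable at $0$, for some $f\in\Gamma_*$, if and only if $K$ is a closed cone.*

(ii) *$K$ is the set of directions in which the projection $P_C$ is directionally differentiable at $e$, for some closed convex set $C$ with $P_C(e)=0$, if and only if $K$ is a closed cone with $K+\mathbb Re=K$.*

(iii) *Let $\dim\mathcal H=\infty$. In* (i) *and* (ii), *$\partial f$ and $N_C$ can be chosen proto-differentiable at $(0,0)$ and $(0,e)$, respectively. The proto-derivatives at $(0,e)$ of normal cone operators of closed convex sets are exactly the sets $(\partial p\cap\partial q)^e$ with $p,q\in\mathcal Q(E)$.*

(iv) *Let $\mathcal H$ be separable and infinite dimensional, and let $L$ be a bounded coercive linear operator. There is $f\in\Gamma_*$ of class $C^1$ such that, for every $w$, the quotients $\operatorname{prox}_f(tw)/t$ have $(\mathrm{Id}+L)^{-1}w$ as their only cluster point as $t\downarrow0$, but converge only if $w=0$.*

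**Proof.** (i) The directions of differentiability of a Lipschitz map form a closed cone. By Lemma 4.1 with $A=\mathrm{Id}$, this cone is $\{x+v:(x,v)\in\widetilde T_f\}$.

Conversely, given a closed cone $K$, let $\iota_K$ be its indicator function and $d_K$ its distance function. Consider Asplund's convex function

$$p=\big(\tfrac12\|\cdot\|^2+\iota_K\big)^*=\tfrac12\|\cdot\|^2-\tfrac12d_K^2 .$$

Its conjugate $g=p^*$ lies in $\mathcal Q$. We have $g\le\frac12\|\cdot\|^2+\iota_K$ and

$$g(x)\ge\|x\|^2-p(x)=\tfrac12\|x\|^2+\tfrac12d_K^2(x).$$

Thus $(g,g)$ is a Fenchel pair with contact set $\{(x,x):x\in K\}$. By (2.2) and Theorem 3.2, this set is $\widetilde T_f$ for some $f$ of class $C^1$. The corresponding cone of directions is $2K=K$.

(ii) Necessity follows from Lemmas 4.1 and 4.2(i). For sufficiency, apply the preceding construction in $E$ to the cone $K\cap E$, and use Lemma 4.2(ii).

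(iii) The first statement follows by using Theorem 3.2(c) in (i) and (ii). The same theorem and Lemma 4.2(ii) realize each set $(\partial p\cap\partial q)^e$.

Conversely, a proto-derivative of $N_C$ at $(0,e)$ has the form $M^e$. By the proof of Theorem 3.2, it equals $C(g,h)$ for a Fenchel pair in $\mathcal Q$. Then $M=C(g|_E,h|_E)$, and (2.2) applies in $E$.

(iv) Apply Theorem 3.4 to the graph of $L$, and then Lemma 4.1 with $A=\mathrm{Id}$. ■

## 5 Concluding remarks

In an infinite dimensional Hilbert space, a convex function and its conjugate may have second-order epi-derivatives, for the norm topology, that are not conjugate to each other. The proto-derivative of the subdifferential is then the set on which they achieve equality in Fenchel's inequality. Every Fenchel pair that is positively homogeneous of degree two occurs in this way. Proto-differentiability alone therefore places no restriction on the closed cone of directions in which a proximity operator is differentiable. Likewise, unique solvability of the problem linearized by the graphical derivative does not imply differentiability of the solution.

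Several questions are left open. Theorems 3.2 and 3.4 describe the adjacent and contingent cones separately, and an intrinsic description of the possible pairs $(\widetilde T_f,T_f)$ would be of interest. Theorem 3.4 uses separability, since each scale accounts for one tangent vector. It also uses infinite dimension: in $\mathbb R^n$ the operator $\mathrm{Id}+T_f$ is always surjective, so the description of contingent cones must be different there. Finally, Lemmas 3.1 and 3.2 depend on the Hilbert structure, and we have not considered Banach spaces.
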